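# Limits of Probabilistic Reweighting for Matching I.I.D. Feature Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic reweighting adapts a frozen matching network by attaching a weight to each feature. This paper bounds the recall of the best possible weights, including weights chosen from the ground truth. We assume that the $N$ true feature pairs are i.i.d. from an arbitrary law. When such weights enter only the matching function, we determine the best expected recall over all networks within a factor of 40, for every law and every $N$. It is $O(\sqrt a)$, where $a$ is the accuracy of the optimal nearest-neighbor rule, and this order is attained. The upper bound extends to a fixed Lipschitz Transformer with bounded inputs and reweighted attention, provided that matches pass a ratio test with an inverse-polynomial margin. Without a margin it fails. For an unrestricted network and weights with $q$ nonzero levels, we find the asymptotically exact worst-case threshold. For fixed $q$ and $\psi$, as $a\to0$, a fraction $\psi$ of the retained features can be matched correctly only if the retained proportion is at most $(1+o(1))\,eq\,e^{h(\psi)/2}a^{\psi/2}$, with high probability. Here $h$ is the binary entropy.

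## I. Introduction

Learned feature matchers supply the correspondences for pose estimation and visual localization. SuperGlue [2] and LightGlue [3] work on detected keypoints, whereas LoFTR [4] works on a whole feature map. All three compute a score matrix with a Transformer, normalize it, and read the matches from its largest entries.

Fan and Lang [1] connected the two paradigms by inserting feature probabilities into the attention layers and the matching function. They proved that the resulting network is the limit of the original one on long i.i.d. sequences of keypoints. They also trained a score head to choose the probabilities, and pruned with them, while the matcher stayed frozen. Their theorems identify what a given set of weights computes. They do not say how many correct matches better weights could produce.

This question is not answered by the information in the descriptors alone. A stronger score head could consult the other image, a depth map or a semantic model. To cover every such design, we let the weights depend on the ground truth. The remaining restriction is that this knowledge must reach the output through one number per feature.

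We show that the restriction is severe when descriptors are ambiguous. Suppose that the true pairs are i.i.d., and let $a$ be the best probability of finding the partner of one feature among $N$ candidates. Without side information, every matcher has expected recall $O(a\log(1+1/a))$. Ideal weights in the matching function can raise the recall to order $\sqrt a$, and no further. The main difficulty is that the network sees both feature sets, and conditionally on these sets the true matches are dependent. We control this dependence by an estimate on ratios of permanents that needs no regularity of the feature law.

Our contributions, all for i.i.d. feature pairs, are the following:

- For weights in the matching function, we characterize the best recall of every feature law up to absolute constants. Pruning with suitable pairwise scores already attains this order (Theorem 1).
- We extend the upper bound to reweighted attention in a fixed Lipschitz Transformer with bounded inputs, under a margin condition (Theorem 2). A one-layer example shows that this condition cannot be dropped (Theorem 4).
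- For arbitrary networks with quantized weights, we determine the worst-case trade-off between sparsity and accuracy as $a\to0$, including the leading constant (Theorem 3).

## II. Related Work

### A. Reweighting and Pruning

LightGlue [3] discards points that it predicts to be unmatchable. MFilter [6] predicts matchability conditioned on the image pair. FlexGlue [5] addresses sparse-to-dense matching. On the theoretical side, the limit theorems of [1] and attention coresets [7] compare a sparse computation with a dense one. We compare the output with the ground truth, so the weights are allowed to improve on the dense network.

### B. Planted Matching

Our data model is that of database alignment [8]. Recovery thresholds are known for Gaussian features [9], [10], and the overlap of the optimal assignment with the truth is known for independent exponential edge weights [11]. In these works the estimator receives no advice that depends on the true matching.

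Matches certified by row and column offsets are cyclically monotone [12], a property used for permutation recovery in [13]. For scalar features and product scores, they form an increasing subsequence. The $\sqrt N$ scale of that problem and its first-moment bound go back to Hammersley [14], and fixed planar densities were treated in [15]. Our results allow dependent features of any dimension, laws that vary with $N$, and scores computed from the whole sample. We know of no earlier characterization in this generality.

### C. Entropy Methods

Lemma 1 is a weighted variant of Radhakrishnan's entropy proof of Bregman's theorem [16], and related weighted arguments appear in [17], [18]. The quantity in Theorem 1 is a transform of a smooth max-information [19]. We account for a data-dependent choice in the spirit of [20]. The moment expansion in Theorem 2 follows the idea of the fast Gauss transform [21]. Our constructions use the classical deletion and random coding methods.

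## III. Methodology

We first describe the data and the decoding rule. We then admit weights chosen from the ground truth into the matching function, into the attention layers, and finally into an unrestricted network. Logarithms are natural, and the proofs are given in the Appendix.

### A. Preliminaries

Let $\rho$ be a Borel probability law on pairs of Euclidean feature vectors, with marginals $\mu$ and $\nu$. It may depend on $N$. Draw $(X_i,Y_i)$, $i\in[N]$, independently from $\rho$, and draw an independent uniform permutation $\pi$. The matcher observes the lists $F_A=(x_i)$ and $F_B=(y_j)$, where $x_i=X_i$ and $y_{\pi(i)}=Y_i$. It may also use an independent random seed. If the pairs are i.i.d. only conditionally on a scene, the results apply to the conditional law.

We write the Lebesgue decomposition of $\rho$ as
$$\rho=\ell\cdot(\mu\otimes\nu)+\rho_s .$$

Given scores $\mathbf S$, weights $p_A,p_B$ and an inverse temperature $\tau>0$, put $z_{ij}=e^{\tau\mathbf S_{ij}/2}$. The reweighted dual-softmax is
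$$\mathbf P_{ij}=\frac{p_B(j)z_{ij}}{\sum_l p_B(l)z_{il}}\cdot\frac{p_A(i)z_{ij}}{\sum_k p_A(k)z_{kj}}. \tag{1}$$
It is a special case of
$$\mathbf P_{ij}=u_i\,e^{\tau\mathbf S_{ij}}\,v_j,\qquad u_i,v_j\ge0. \tag{2}$$
The reweighted optimal transport layer of [1] also has the form (2) outside its dustbins, after any number of Sinkhorn iterations. So does the LightGlue assignment with its matchability scores. Pruning sets some factors to zero.

**Definition 1.** A pair $(i,j)$ is *accepted* if $\mathbf P_{ij}>0$ and $\mathbf P_{ij}>\mathbf P_{il}$ for all $l\ne j$. It has *margin* $\gamma$ if, in addition, $\mathbf P_{ij}\ge e^{\tau\gamma}\mathbf P_{il}$ for all $l\ne j$. The *recall* is the number of accepted pairs $(i,\pi(i))$ divided by $N$.

A margin is a ratio test on the assignment. Mutual checks and confidence thresholds only remove matches, so they preserve our upper bounds.

**Definition 2.** The *nearest-neighbor accuracy* $a$ is the largest probability with which a rule that sees $x_1$ and $F_B$ can output $\pi(1)$.

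Guessing gives $a\ge1/N$. Small $a$ describes weak or repeated texture.

### B. Limits of the Reweighted Matching Function

The best recall depends on how cheaply $\rho$ can be covered by a product measure.

**Definition 3.** For nonnegative functions $\alpha,\beta$ with finite means $\bar\alpha=\int\alpha\,d\mu$ and $\bar\beta=\int\beta\,d\nu$, the *uncovered mass* is
$$\varepsilon(\alpha,\beta)=1-\iint\min\{\ell(x,y),\,N\alpha(x)\beta(y)\}\,d\mu\,d\nu .$$
We define
$$\Phi=\inf_{\alpha,\beta}\Big\{\sqrt{\bar\alpha\bar\beta}+\varepsilon(\alpha,\beta)\Big\}.$$

Since $\varepsilon\ge(1-N\bar\alpha\bar\beta)_+$, we always have $\Phi\ge N^{-1/2}$.

**Theorem 1.** *The following hold for every $\rho$ and $N$.*

*(a) Let $\mathbf S$ be any measurable function of $F_A$, $F_B$ and the seed. Let $u,v,\tau$ in (2) be chosen arbitrarily, with knowledge of $\pi$. Then the expected recall is at most $10\Phi$.*

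*(b) There are randomized scores, with $\mathbf S_{ij}$ depending only on $x_i$, $y_j$ and its own random number, for which weights in $\{0,1\}$ chosen with knowledge of $\pi$ give expected recall at least $\Phi/4$ under (1). Every retained feature is matched correctly and passes the mutual check.*

Part (a) places no restriction on the network. In particular, its attention may use any detection probabilities computed from the features. Once the scores are designed optimally, context, real-valued weights and optimal transport together gain at most a factor of 40 over ideal pruning with pairwise scores.

**Corollary 1.** *We have $\Phi\le\sqrt a+a$, so the expected recall in Theorem 1(a) is at most $10(\sqrt a+a)$. If the whole output is computed from $F_A$, $F_B$ and the seed, with at most one match per row, then the expected recall is at most $26a+4a\log(1+1/a)$.*

Section IV-B shows that the order $\sqrt a$ is attained throughout the range of $a$.

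### C. Limits of Reweighted Attention

In [1] the weights also enter the attention layers, so they change $\mathbf S$ itself.

**Definition 4.** A *regular Transformer* takes features from fixed compact sets and has finitely many layers and heads. For a token with state $\mathbf h$, a head attending to either image returns
$$\frac{\sum_k p(k)\,\delta\big(K(\mathbf h_k),Q(\mathbf h)\big)V(\mathbf h_k)}{\sum_k p(k)\,\delta\big(K(\mathbf h_k),Q(\mathbf h)\big)},$$
where $p$ is the weight vector of that image and $K,Q$ take values in $\mathbb R^d$. A softmax head has $\delta(\mathbf k,\mathbf q)=e^{\mathbf k^\top\mathbf q}$. A linear head has $\delta(\mathbf k,\mathbf q)=\mathbf k^\top\mathbf q$, and its maps $K,Q$ have positive coordinates. The initial state is the feature. Each new state is a function of the old state and the head outputs, and $\mathbf S_{ij}$ is a function of two final states. These functions and $K,Q,V$ are locally Lipschitz.

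The definition admits residual connections, feed-forward layers, rotary encodings and LayerNorm with a positive stabilizer.

**Theorem 2.** *For each regular Transformer there is a constant $C$ with the following property. Let $\rho$ be supported on its input sets, let $N\ge1$, and let $0<\gamma\le1/2$. Choose the attention weights and $u,v,\tau$ arbitrarily, with knowledge of $\pi$. Then the expected recall from pairs with margin $\gamma$ is at most*
$$10\Phi+\frac{C\log^{d+1}(1/\gamma)}{N}.$$
*If all heads are linear, the exponent $d+1$ can be replaced by $1$.*

For a fixed network and $\gamma\ge N^{-O(1)}$, the second term is $o(\Phi)$. The square-root bound therefore holds for the complete reweighting pipeline. The constant $C$ can be very large, so this is an asymptotic statement and not a numerical prediction for released models.

### D. Limits of Sparsity Transfer

We now remove all assumptions on the network and quantize the weights. A *$q$-level matcher* is any measurable rule that receives $F_A$, $F_B$, a seed and weights $p_A,p_B\in\{0,1,\dots,q\}^N$. It outputs a one-to-one partial matching between the supports of $p_A$ and $p_B$. The case $q=1$ includes pruning followed by an arbitrary network.

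**Definition 5.** Weights are *$(k,\psi)$-successful* if both supports have size $k$ and the output contains at least $\psi k$ true pairs.

Let $h(\psi)=-\psi\log\psi-(1-\psi)\log(1-\psi)$, and put
$$\kappa^*=e\,q\,e^{h(\psi)/2}\,a^{\psi/2}.$$

**Theorem 3.** *Fix an integer $q\ge1$, $\psi\in(0,1]$ and $\delta\in(0,1)$.*

*(a) The probability that $(k,\psi)$-successful weights exist for some $k\ge(1+\delta)\kappa^*N$ tends to zero as $a\to0$. The convergence is uniform over $N$, $\rho$ and $q$-level matchers.*

*(b) For any positive integers $b=o(N)$, there are laws with $a\sim b/N$ and $q$-level matchers for which, with probability tending to one, such weights exist for some $k\ge(1-\delta)\kappa^*N$. These matchers use only the retained features, their indices, their weights and the seed.*

If every retained feature must be matched correctly, pruning can keep a proportion $e\sqrt a$ and asymptotically no more. Allowing failures changes the exponent, because the choice of the other retained features can carry information to the network. The matcher in (b) exploits this with a random lookup table. By Theorem 2, a fixed regular Transformer with an inverse-polynomial margin cannot achieve this change of exponent.

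## IV. Examples

### A. Binary Descriptors

Let $X$ be uniform on $\{0,1\}^D$, and obtain $Y$ by flipping each bit independently with probability $r$. By symmetry, the equations (6) in the Appendix have a constant solution $\kappa$, determined by
$$\kappa=\sum_{m=0}^D\binom Dm\Big(r^m(1-r)^{D-m}-4N\kappa^2\,2^{-D}\Big)_+ .$$
The proof of Theorem 1 shows that the best expected recall in its setting lies between $3\kappa/4$ and $30\kappa$, for all $D$, $r$ and $N$.

### B. Repeated Texture

Divide $[0,1]$ into $b\le N$ equal intervals, which we call labels. Choose a label uniformly, and draw $X,Y$ independently and uniformly from it. Then $\ell=b$ on pairs with the same label and $\ell=0$ elsewhere. Hence
$$a=\frac bN\big(1-(1-1/b)^N\big).$$
The constant solution of (6) satisfies $\kappa=1-4N\kappa^2/b$, so $\kappa\ge\frac13\sqrt{b/N}$. The construction of Theorem 1(b) thus has expected recall at least $\sqrt a/4$.

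The same order is reached by the fixed score $-(x-y)^2$. Split each label into $m=\lfloor\sqrt{N/b}\rfloor$ cells of length $L=1/(bm)$. Each cell contains both ends of some true pair with probability at least $1-1/e$. Retain one such pair, when it exists, from every third cell, and use equal weights.

Retained true pairs have score at least $-L^2$, and the other retained pairs have score at most $-4L^2$. As $\tau\to\infty$ in (1), $\tau^{-1}\log\mathbf P_{ij}$ tends to zero on the former and to at most $-3L^2$ on the latter. For large $\tau$, all retained true pairs therefore have margin $N^{-2}$. The expected recall is at least $(1-1/e)bm/(3N)\ge\sqrt a/10$. The square-root order is thus optimal in the setting of Theorem 2 as well.

### C. Analysis of the Margin

With unlimited numerical resolution, attention can extract much more from the weights.

**Theorem 4.** *There are a regular Transformer with one softmax self-attention layer, a fixed law $\rho=\mu\otimes\mu$, and inverse temperatures $\tau_N$ with the following property. Positive weights chosen with knowledge of $\pi$, and shared by the attention and by (1), give expected recall at least $1/2-o(1)$.*

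Here the two images are independent, so $a=1/N$ and $\Phi=N^{-1/2}$. The margin in Theorem 2 cannot be omitted.

## V. Conclusion

For i.i.d. feature pairs, the best recall obtainable by reweighting the matching function is of order $\Phi$, which is at most of order $\sqrt a$. Reweighting the attention of a fixed regular Transformer does not lift this bound when matches have an inverse-polynomial margin. Unrestricted networks with quantized weights obey the sharp worst-case threshold of Theorem 3. In these settings, a better score head can compensate for ambiguous descriptors only to a limited extent. We have not determined the optimal constants in Theorem 1, and we do not treat spatial dependence between different true pairs.

## Appendix A: Posterior Estimates

Put $\eta(s)=\log(1+s)+2s\log(1+1/s)$ and $\eta(0)=0$. This function is increasing and concave. It satisfies $\eta(s)\le3\sqrt s$, because $\log(1+x)\le\sqrt x$. It also satisfies $\eta(s)\ge s$ on $[0,1]$.

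**Lemma 1.** *Every nonnegative $n\times n$ matrix $w$ satisfies*
$$\log\operatorname{per}w\le\sum_{i,j}w_{ij}-2n+\max_\sigma\sum_i\eta(w_{i\sigma(i)}),$$
*where $\sigma$ ranges over permutations.*

*Proof.* Assume $\operatorname{per}w>0$, and draw $\sigma$ with probability proportional to $\prod_iw_{i\sigma(i)}$. Then $\log\operatorname{per}w$ equals the entropy of $\sigma$ plus $\mathbb E\sum_i\log w_{i\sigma(i)}$.

Give the rows independent uniform times $T_i\in[0,1]$, and reveal their partners in decreasing order of time. The columns available to row $i$ are the $\sigma(k)$ with $T_k\le T_i$. Let $r_i=\sum_jw_{ij}$. The chain rule and Gibbs' inequality give the first step below. Jensen's inequality, conditionally on $\sigma$ and $T_i$, gives the second:
$$\log\operatorname{per}w\le\sum_i\mathbb E\log\sum_{k:\,T_k\le T_i}w_{i\sigma(k)}\le\sum_i\mathbb E\int_0^1\log(w_{i\sigma(i)}+tr_i)\,dt .$$
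For $s>0$ and $r\ge0$,
$$\log(s+tr)\le\log(s+t)+\frac{t(r-1)}{s+t}\le\log(s+t)+r-1+\frac s{s+t}.$$
The right side integrates over $t\in[0,1]$ to $r-2+\eta(s)$. Summing over the rows proves the claim. ∎

Fix functions $\alpha,\beta$ with values in $[0,1]$. Write $\ell_0=\min\{\ell,N\alpha\beta\}$, $\varepsilon=\varepsilon(\alpha,\beta)$ and $\lambda=1-\varepsilon$. Generate each true pair from the decomposition of $\rho$ into $\ell_0\cdot(\mu\otimes\nu)$ and the remainder. Call the pair *light* in the first case and *heavy* in the second. The number $n$ of light pairs is binomial with mean $\lambda N$.

Let $Z$ consist of $F_A$, $F_B$, the seed and the index pairs of the heavy matches. Put $\alpha_i=\alpha(x_i)$ and $\beta_j=\beta(y_j)$. On the light rows and columns, define
$$w_{ij}=\ell_0(x_i,y_j)/N\le\alpha_i\beta_j .$$
Let $r_i$ and $c_j$ be the row and column sums of $w$. Complements below are taken among light indices, and $w(I,j)=\sum_{i\in I}w_{ij}$. Finally, let
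$$G=\max_\sigma\sum_{i=1}^N\eta(\alpha_i\beta_{\sigma(i)}),$$
with the maximum over permutations of $[N]$.

**Lemma 2.** *There is a $Z$-measurable $\Delta\ge0$ with $\mathbb E\Delta\le2N\varepsilon+2\,\mathbb EG$ such that every bijection $M:I\to J$ between light rows and light columns satisfies*
$$\Pr(M\subseteq\pi\mid Z)\le\exp\Big(\Delta+\sum_{i\in I}(1-r_i)+\sum_{j\in J}\big(1-w(I^c,j)\big)\Big)\prod_{i\in I}\alpha_i\prod_{j\in J}\beta_j. \tag{3}$$
*In particular, the exponential factor is at most $e^{\Delta+2|M|}$.*

*Proof.* Assume $\lambda>0$, since otherwise there are no light pairs. By Bayes' rule, the light part of $\pi$ has conditional law proportional to $\prod_iw_{i\pi(i)}$. Therefore
$$\Pr(M\subseteq\pi\mid Z)=\frac{\operatorname{per}w[I^c,J^c]}{\operatorname{per}w}\prod_{i\in I}w_{iM(i)} .$$
Let $W=\sum_{ij}w_{ij}$ and
$$\Delta=W-2n+G-\log\operatorname{per}w.$$
Lemma 1 gives $\Delta\ge0$. The entries of $w[I^c,J^c]$ sum to $W-\sum_Ir_i-\sum_Jw(I^c,j)$. Applying Lemma 1 to this submatrix proves (3).

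It remains to bound $\mathbb E\Delta$. Features from different true pairs are independent, so they contribute at most $N(N-1)\lambda/N$ to $\mathbb EW$. The true pairs contribute at most $\mathbb EG$, because $s\le\eta(s)$ on $[0,1]$. Hence $\mathbb EW\le\lambda N+\mathbb EG$.

Given the two light index sets, the light features have density $(N/\lambda)^n\operatorname{per}w/n!$ with respect to $\mu^{\otimes n}\otimes\nu^{\otimes n}$. The expected logarithm of this density is a relative entropy, so it is nonnegative. Using $n!\ge(n/e)^n$ and the convexity of $n\log n$, we obtain
$$\mathbb E\log\operatorname{per}w\ge\mathbb E\big[n\log(n\lambda/N)-n\big]\ge2\lambda N\log\lambda-\lambda N .$$
Thus $\mathbb E\Delta\le-2\lambda N\log\lambda+2\,\mathbb EG\le2N\varepsilon+2\,\mathbb EG$. ∎

## Appendix B: Proof of Theorem 1

Call a bijection $M:I\to J$ *certified* by $\mathbf S$ if it is the unique maximizer of $\sum_{i\in I}\mathbf S_{iM(i)}$ among bijections $I\to J$.

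Every set $M$ of accepted true pairs is certified. Indeed, $v_j>0$ on $J$, and for $i\in I$ and $l\in J\setminus\{M(i)\}$,
$$\mathbf S_{iM(i)}+\tau^{-1}\log v_{M(i)}>\mathbf S_{il}+\tau^{-1}\log v_l. \tag{4}$$
When (4) is summed along any other bijection, the terms in $v$ cancel. Part (a) is therefore the case $H=0$ of the next lemma.

**Lemma 3.** *Consider a list of at most $e^H$ score matrices, each computed from $F_A$, $F_B$ and the seed. The largest subset of $\pi$ certified by one of them has expected size at most $10N\Phi+H/2$.*

*Proof.* Take $\alpha,\beta$ as in Definition 3. We may assume $\bar\alpha\bar\beta>0$, since otherwise $\varepsilon=1$ and the resulting bound is trivial. Rescale them, keeping their product, so that $\bar\alpha=\bar\beta$.

Replace $\alpha$ by $\alpha\mathbf 1\{\alpha\le1\}$. This lowers $\bar\alpha$ by at least $\mu(\alpha>1)$ and raises $\varepsilon$ by at most $\mu(\alpha>1)$. The same applies to $\beta$. It thus suffices to prove the bound $5N(\bar\alpha+\bar\beta+\varepsilon)+H/2$ for functions with values in $[0,1]$.

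Let $T=\sum_{i=1}^N\alpha_i+\sum_{j=1}^N\beta_j$. Since $\eta(\alpha_i\beta_j)\le\frac32(\alpha_i+\beta_j)$, Lemma 2 gives $\mathbb E\Delta\le2N\varepsilon+3\,\mathbb ET$.

For a matrix $\mathbf S$ in the list and a light bijection $M:I\to J$ that it certifies, put
$$Q_Z(\mathbf S,M)=e^{-H-10T}\prod_{i\in I}(10\alpha_i)\prod_{j\in J}(10\beta_j).$$
Each triple $(\mathbf S,I,J)$ has at most one certified bijection. These numbers therefore sum to at most
$$e^{-10T}\prod_i(1+10\alpha_i)\prod_j(1+10\beta_j)\le1.$$

Choose a largest certified subset of $\pi$, breaking ties in a fixed way. Let $\mathbf S^*$ be its matrix and $M^*$ its light part. Subsets of certified bijections are certified, so $\mathbf S^*$ certifies $M^*$.

Write $P_Z(M)=\Pr(M\subseteq\pi\mid Z)$. A given pair $(\mathbf S,M)$ is chosen with conditional probability at most $P_Z(M)$. Hence, by Jensen's inequality,
$$\mathbb E\log\frac{Q_Z(\mathbf S^*,M^*)}{P_Z(M^*)}\le\log\mathbb E\frac{Q_Z(\mathbf S^*,M^*)}{P_Z(M^*)}\le0. \tag{5}$$
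By Lemma 2, the logarithm on the left is at least $(2\log10-2)|M^*|-H-10T-\Delta$. Since $2\log10-2>2.6$,
$$2.6\,\mathbb E|M^*|\le13N(\bar\alpha+\bar\beta)+2N\varepsilon+H .$$
Adding the expected number $N\varepsilon$ of heavy pairs completes the proof. ∎

*Proof of (b).* Let $s_A,s_B$ be the densities of the marginals of $\rho_s$ with respect to $\mu,\nu$. We first find functions $f,g$ with values in $[0,1]$ such that, almost everywhere,
$$\begin{aligned}f(x)&=s_A(x)+\int\big(\ell(x,y)-4Nf(x)g(y)\big)_+\,d\nu(y),\\ g(y)&=s_B(y)+\int\big(\ell(x,y)-4Nf(x)g(y)\big)_+\,d\mu(x).\end{aligned} \tag{6}$$

For fixed $g$, the right side of the first equation lies in $[0,1]$ and is continuous and nonincreasing in $f(x)$. That equation therefore has a unique solution, which is measurable and nonincreasing in $g$. The second equation behaves symmetrically. Start from $g=0$ and solve the two equations alternately. The iterates of $g$ increase and those of $f$ decrease. By dominated convergence, their limits solve (6).

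Now take any solution of (6). The measure $\rho_s+(\ell-4Nfg)_+\cdot(\mu\otimes\nu)$ has marginals $f\mu$ and $g\nu$. Let $\kappa$ be its mass. Choosing $\alpha=2f$ and $\beta=2g$ in Definition 3 gives $\Phi\le2\kappa+\kappa=3\kappa$.

This measure equals $\theta\rho$ for the following $\theta$. On a $\mu\otimes\nu$-null set carrying $\rho_s$, let $\theta=1$. Elsewhere let $\theta=(1-4Nfg/\ell)_+$, with $\theta=0$ where $\ell=0$. Draw the scores $\mathbf S_{ij}\in\{0,1\}$ independently, with means $\theta(x_i,y_j)$.

The set $U=\{i:\mathbf S_{i\pi(i)}=1\}$ has expected size $N\kappa$. Call an ordered pair $i\ne k$ a conflict if $i,k\in U$ and $\mathbf S_{i\pi(k)}=1$. Its probability is
$$\iint\theta fg\,d\mu\,d\nu\le\frac1{4N}\iint\theta\ell\,d\mu\,d\nu\le\frac\kappa{4N}.$$
Delete the first index of every conflict from $U$. The remaining set has expected size at least $3N\kappa/4\ge N\Phi/4$.

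Give weight one to these rows and their partners, and weight zero to all other features. If the set is empty, output nothing. The retained scores form the permutation matrix of the true matching, so the denominators in (1) are equal. Each retained true pair is then the strict maximum of its row and its column. ∎

## Appendix C: Proof of Corollary 1

Let $Y_1',Y_2',\dots$ be i.i.d. from $\nu$, and put
$$m_k(x)=\mathbb E\max_{j\le k}\ell(x,Y_j'),\qquad A(x)=m_N(x)/N\le1 .$$
The optimal rule in Definition 2 selects a candidate in the null set carrying $\rho_s$ if there is one. Otherwise it maximizes $\ell$. Writing $|\rho_s|$ for the singular mass, we get $a=|\rho_s|+\int A\,d\mu$.

Omitting a random one of $N+1$ candidates shows that $m_N\ge\frac N{N+1}m_{N+1}$. Jensen's inequality then gives
$$\int\big(\ell(x,y)-m_N(x)\big)_+\,d\nu(y)\le m_{N+1}(x)-m_N(x)\le A(x).$$
Consequently
$$\int A\,d\mu\le a,\qquad\varepsilon(A,1)\le a, \tag{7}$$
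and $\Phi\le\sqrt a+a$.

For the second claim, apply Lemma 2 with $\alpha=A$ and $\beta=1$. Concavity of $\eta$ gives $\mathbb E\Delta\le2Na+2N\eta(a)$. The output is $Z$-measurable, so its correct light part $M^*$ is determined by $Z$ and its row set $I$. Use (5) with
$$Q_Z(M)=\exp\Big(-e^3\sum_i\alpha_i\Big)\prod_{i\in I}(e^3\alpha_i).$$
This gives $\mathbb E|M^*|\le e^3Na+\mathbb E\Delta$. Including heavy pairs, the expected recall is at most $(e^3+3)a+2\eta(a)\le26a+4a\log(1+1/a)$. ∎

## Appendix D: Proof of Theorem 2

Constants in this proof depend only on the network. A *context* is a pair of finitely supported probability measures on the input sets, representing the weighted features. A context assigns a state at each layer to every possible feature, by treating it as a token of weight zero. It thereby defines a score function on the product of the input sets.

Head outputs are convex combinations of values. By induction over the layers, all states lie in compact sets independent of the context. Let $R\ge1$ bound all coordinates of queries, keys and values.

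The denominator of a softmax head, and each coordinate of its numerator, has the form
$$\sum_kp(k)e^{\mathbf q^\top K_k}V_k=\sum_{\mathbf n\in\mathbb N^d}\frac{\mathbf q^{\mathbf n}}{\mathbf n!}R^{|\mathbf n|+1}m_{\mathbf n},\qquad m_{\mathbf n}=\sum_kp(k)\Big(\frac{K_k}R\Big)^{\mathbf n}\frac{V_k}R .$$
Here $V_k$ is a value coordinate or $1$, and $|m_{\mathbf n}|\le1$. For $\mathbf q\in[-R,R]^d$, the terms with $|\mathbf n|>r$ contribute at most $R\,2^{-r}e^{2dR^2}$ in absolute value.

Fix $0<\zeta\le1/2$ and $r=\lceil\log_2(1/\zeta)\rceil$. The *signature* of a context lists all these moments with $|\mathbf n|\le r$, for all heads, rounded to a grid of width $\zeta$. For a linear head, we list only the moments with $|\mathbf n|=1$, which determine its numerator and denominator. The logarithm of the number of signatures is $O(\log^{d+1}(1/\zeta))$. It is $O(\log(1/\zeta))$ if all heads are linear.

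If two contexts have the same signature, their numerators and denominators differ by $O(\zeta)$ at every common query. These functions are uniformly bounded and uniformly Lipschitz in the query. The denominators are bounded away from zero, by compactness and, for linear heads, positivity. Induction over the layers shows that the states, and hence the score functions, differ uniformly by at most $C_0\zeta$, for some $C_0\ge1$.

Take $\zeta=\gamma/(3C_0)$, and fix one context for each signature that occurs. This gives a list of score functions that does not depend on the data. For any features and weights, some member of the list is within $\gamma/3$ of $\mathbf S$ at every entry.

For true pairs with margin $\gamma$, the two sides of (4) differ by at least $\gamma$. The inequality therefore remains strict for that member of the list, which certifies those pairs. Lemma 3 completes the proof. ∎

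## Appendix E: Proof of Theorem 3

*Proof of (a).* All estimates are uniform as $a\to0$. We use $Na\ge1$ throughout.

Apply Lemma 2 with $\alpha=A\,\mathbf 1\{A\le a^{1/4}\}$ and $\beta=1$. By (7) and Markov's inequality, $\bar\alpha\le a$ and $\varepsilon\le a+a^{3/4}$. Since $\mathbb EG\le N\eta(a)$, we have $\mathbb E\Delta=O(Na^{3/4})$.

We also need the row and column sums of $w$ to be close to one. Put
$$V=\sum_i(1-r_i)^2+\sum_j(1-c_j)^2,$$
with sums over light indices. Apart from its true entry, row $i$ sums to
$$\sum_{k\ne i}\mathbf 1\{k\text{ is light}\}\,\ell_0(X_i,Y_k)/N .$$
We estimate this sum whether or not $i$ is light. Given $X_i$, its terms are independent, and its conditional mean $m_i$ is at most one. Its expected conditional variance is at most $N^{-1}\iint\ell_0^2\,d\mu\,d\nu\le\bar\alpha$. Moreover,
$$\mathbb Em_i=\Big(1-\frac1N\Big)\int\Big(\int\ell_0\,d\mu\Big)^2d\nu\ge\Big(1-\frac1N\Big)\lambda^2,$$
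so $\mathbb E(1-m_i)^2\le\mathbb E(1-m_i)\le1/N+2\varepsilon$. The true entry has second moment at most $\bar\alpha$. The same estimates hold for columns, and hence $\mathbb EV=O(Na^{3/4})$.

Let $m=Na^{2/3}$. With probability $1-o(1)$, the variable $Z$ satisfies
$$N-n\le m,\qquad\Delta\le m,\qquad V\le m,\qquad\sum_{i=1}^N\alpha_i\le(1+a^{1/16})Na .$$
The first three bounds follow from Markov's inequality. The last follows from Chebyshev's inequality, since the variance is at most $Na^{5/4}$. Fix such a $Z$.

Fix $k\ge(1+\delta)\kappa^*N$, and put $\kappa=k/N$ and $t=\lceil\psi k\rceil-(N-n)$. Since $k\ge N\sqrt a$, we have $m/k\le a^{1/6}$ and $t/k=\psi+O(a^{1/6})$. In particular, $1\le t\le k$ for small $a$. If some weights with supports $K_A,K_B$ are successful, the output is correct on a set $I\subseteq K_A$ of $t$ light rows.

Define $d_j(I)=(1-w(I^c,j))_+$ for light columns, and $d_j(I)=0$ for heavy columns. For fixed weights and a fixed $I$, inequality (3) and Cauchy–Schwarz bound the conditional probability of this event by
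$$e^{m+\sqrt{km}}\prod_{i\in I}\alpha_i\prod_{j\in K_B}e^{d_j(I)}.$$
We have $e^{d_j}\le1+2d_j$, and
$$\sum_jd_j(I)\le\sum_j|1-c_j|+\sum_{i\in I}r_i\le k+2\sqrt{Nm}.$$

Now sum over the weight levels, $K_B$, $K_A\setminus I$ and $I$. We use that the $k$th elementary symmetric sum of nonnegative numbers is at most the $k$th power of their sum divided by $k!$. The conditional probability that successful weights exist is at most
$$q^{2k}e^{m+\sqrt{km}}\cdot\frac{\big(N(1+2\kappa+4a^{1/3})\big)^k}{k!}\cdot\frac{N^{k-t}}{(k-t)!}\cdot\frac{\big((1+a^{1/16})Na\big)^t}{t!}.$$
Substitute $\binom kt\le e^{kh(t/k)}$, $N^k/k!\le(e/\kappa)^k$ and $a^t=a^{\psi k}e^{o(k)}$. The bound becomes
$$\Big[(1+2\kappa)\,(\kappa^*/\kappa)^2\,e^{o(1)}\Big]^k .$$
The function $(1+2\kappa)/\kappa^2$ is decreasing, and $\kappa^*\to0$. For small $a$, the bound is therefore at most $(1+\delta)^{-k}$. Its sum over $k\ge N\sqrt a\ge a^{-1/2}$ tends to zero. ∎

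*Proof of (b).* Use the law of Section IV-B, for which $a\sim b/N$. The seed assigns an independent uniform bijection between the supports to every pair of weight vectors with supports of equal size. For each label, the matcher restricts the weights to the features with that label. It outputs the assigned bijection if the two supports have equal size, and nothing otherwise.

Condition on the features and on $\pi$, and consider a label containing $n$ true pairs, with $n\to\infty$. Put
$$k=\big\lfloor(1-\delta/2)\,eq\,e^{h(\psi)/2}n^{1-\psi/2}\big\rfloor,\qquad t=\lceil\psi k\rceil .$$
Then $k=o(n)$ and $\log n=o(k)$.

Within this label, there are $\binom nk\binom kt\binom{n-k}{k-t}q^{2k}$ pairs of weight vectors whose supports have size $k$ and contain exactly $t$ true pairs. Each outputs all $t$ pairs with probability $(k-t)!/k!$, independently of the others. By Stirling's formula, the expected number of successes is at least
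$$\binom kt\,q^{2k}\,\frac{(n-2k)^{2k-t}}{(k!)^2}=(1-\delta/2)^{-2k}e^{o(k)}\longrightarrow\infty .$$
By independence, a success exists with probability tending to one.

Each label contains $(1+o(1))N/b$ pairs with probability tending to one. By Markov's inequality, with probability tending to one, all but $o(b)$ labels have this size and admit a success. Use successful weights on these labels and zero weights elsewhere. Each image then retains at least $(1-\delta/2-o(1))\kappa^*N$ features, and a fraction at least $\psi$ of them are matched correctly. ∎

## Appendix F: Proof of Theorem 4

We use Descartes' rule for exponential sums [22]. If $s_0<\dots<s_m$ and $c\ne0$, then $\sum_kc_ke^{s_kt}$ has at most as many real zeros as $(c_0,\dots,c_m)$ has sign changes.

Let $\mu$ be uniform on the features $(t,\xi)\in[0,1]\times\{-1,1\}$. The head has query $t$, key $t$ and value $\xi$, so its output in either image is
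$$\phi_p(t)=\frac{\sum_kp(k)\,\xi_k\,e^{tt_k}}{\sum_kp(k)\,e^{tt_k}}.$$
The score of two features is minus the squared difference of their outputs. Relabel the second image so that $\pi$ is the identity.

Sort each image by $t$. The number of sign changes in $\xi$ is binomial with parameters $N-1$ and $1/2$. Let $m$ be the smaller of the two counts, so that $\mathbb Em=N/2-O(\sqrt N)$.

In the first image, choose $m+1$ features with keys $s_0<\dots<s_m$ and alternating signs. By linear algebra, some nonzero sum $\sum_kc_ke^{s_kt}$ vanishes at $t_1,\dots,t_m$, which are almost surely distinct. Descartes' rule forces its coefficients to be nonzero and alternating, and it excludes any other zero. After a possible change of sign, this sum is the numerator of $\phi_{p^0}$, for weights $p^0$ that are positive exactly on the chosen features.

At $p^0$, the derivative of $(\phi_p(t_i))_{i\le m}$ with respect to the chosen weights is the matrix $(e^{t_is_k})$, up to nonzero row and column factors. By Descartes' rule it has rank $m$. For small $\zeta>0$, add weight $\zeta$ to every feature. The implicit function theorem then lets us adjust the chosen weights so that
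$$\phi_p(t_i)=i\zeta\qquad(1\le i\le m),$$
with $p\to p^0$ as $\zeta\to0$. All weights are positive, and the outputs for $i>m$ stay away from zero. Repeat the construction in the second image with the same small $\zeta$. Normalizing the weights changes nothing.

For $i\le m$, we now have $\mathbf S_{ii}=0$, while all other scores in row $i$ and column $i$ are negative. Hence $\mathbf P_{ii}$ in (1) increases to one as $\tau\to\infty$. The rows and columns of (1) sum to at most one, so $(i,i)$ is a strict mutual maximum once $\mathbf P_{ii}>1/2$. Choose $\tau_N$ so large that weights achieving this for all $i\le m$ exist with probability at least $1-1/N$. The expected recall is then at least $1/2-O(N^{-1/2})$. ∎
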